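# The Price of Fractional Memory: Lower Bounds for Compressed Fractional Gradient Descent with Matrix Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed fractional gradient descent* (CFGD) applies a fixed matrix stepsize and an unbiased random sketch to a Caputo gradient of order $\beta$, whose terminals lie at distance $\mu|\nabla_i f|$ from the iterate. For $L$-matrix smooth functions, its existing analysis reports the same determinant-normalised communication complexity as for ordinary gradients, of order $d|L|^{1/d}$. We show that this is unattainable in general.

Let $\tau=\mu(1-\beta)/(2-\beta)$, and assume two-sided smoothness and $\tau\max_iL_{ii}\le1/4$. Suppose that no coordinate is strongly correlated under $L$ with more than $d/(3\ln d)$ coordinates, and that the guarantee must hold on whichever side the terminals lie. Then the optimal complexity over all sketches and all matrix stepsizes is
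$$\Theta\big(d\,|L+\tau^2\operatorname{diag}(L)^3|^{1/d}\big),$$
and a closed-form stepsize attains it. Thus fractional memory adds a ridge to the smoothness matrix.

In high dimension, for correlation matrices of bounded norm, we extend the lower bound in two directions. It holds for the usual gradient-guided terminals if the diagonal is constant and the Hadamard square has a bounded inverse. Without compression, it holds for every way of choosing the sides if correlations are bounded away from one.

## 1 Introduction

Communication is often the main cost of training a model across many machines. Two remedies are to compress the gradient and to precondition it, so that fewer steps are needed. We ask how much these remedies can achieve when the gradient is fractional. The problem is
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is differentiable and possibly non-convex.

**Assumption 1.** *The infimum $f^*=\inf_xf(x)$ is finite.*

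**Assumption 2** (Matrix Smoothness)**.** *For a given $L\succ0$ and all $x,y\in\mathbb R^d$,*
$$\|\nabla f(x)-\nabla f(y)\|_{L^{-1}}\le\|x-y\|_L.\tag{2}$$

Condition (2) implies the usual bound $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_L^2$. It also bounds the curvature from below, which is needed to compare fractional and ordinary gradients. Our lower bounds remain valid for any larger function class.

The det-CGD method of Li, Karagulyan, and Richtárik (2023) combines sketches with a matrix stepsize. It reaches $\epsilon$-stationarity, in a determinant-normalised norm, after communicating $2d|L|^{1/d}(f(x_0)-f^*)/\epsilon^2$ numbers. Mazumder, Vyas, and Rathore (2026), henceforth MVR, introduce CFGD by replacing its gradient with a Caputo fractional gradient. They state guarantees of the same order and list the lack of a faster rate as a limitation. This raises a question: *What is the best guarantee that any sketch and any matrix stepsize can give CFGD?*

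Under the conditions of Section 3, the answer is obtained by replacing $|L|^{1/d}$ with
$$\Phi:=\big|L+\tau^2\operatorname{diag}(L)^3\big|^{1/d},\tag{3}$$
where $\tau$ measures the length of the fractional memory. The reason is geometric. A Caputo gradient rescales each coordinate of the gradient by a slightly different factor. A stepsize that exploits the flat directions of $L$ amplifies these differences, and can turn descent into ascent.

### Related Work

**Matrix Stepsizes and Sketches.** Safaryan, Hanzely, and Richtárik (2021) use smoothness matrices to design compressors, and prove lower bounds on the variance of a sketch. Huang et al. (2022) prove lower bounds for compressed optimisation with scalar smoothness and a worst-case compressor. Li, Karagulyan, and Richtárik (2023) and MVR optimise the stepsize subject to a sufficient condition for descent.

**Takeaway 1:** These works do not bound the performance of the best pair of sketch and stepsize for a given $L$.

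**Fractional Gradient Descent.** Shin, Darbon, and Karniadakis (2021) introduce the coordinate-wise Caputo method. Aggarwal (2024) ties its terminals to the gradient and proves rates for scalar stepsizes. He notes that his convex bounds are no better than those of gradient descent, and that on quadratics the method can act through a non-symmetric matrix. Later work studies learned hyperparameters (Sobotka, Šimánek, and Kordík 2025) and memory over past iterations (Lee, Lee, and Kim 2026).

**Takeaway 2:** We know of no earlier lower bound for fractional gradients with matrix stepsizes.

**Tools.** Lemma 3 adapts a necessary condition for H-stability (Ostrowski and Schneider 1962; Carlson 1968) to a multiplier that depends on the Hessian. Lemma 4 uses the classical averaging over signs from the theory of unconditional bases. Prescribing a diagonal by inverting a Hadamard square follows Saunderson et al. (2012). Sampling eigenvectors follows Kovalev et al. (2018).

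### Contributions

1. We prove a lower bound for all sketches and all matrix stepsizes, with worst-case terminal sides (Theorem 1). It is of order $d\Phi$, with an absolute constant, when $L$ has no large cluster of strongly correlated coordinates.
2. Under further conditions on $L$ and in high dimension, we prove the same bound for gradient-guided terminals (Theorem 2). Without compression, we prove it for arbitrary sides (Theorem 3).
3. We give a stepsize and a rank-one sketch of cost at most $19d\Phi$ for every $L$ (Theorem 4).
4. We transfer the bounds to identical clients in Section 4. Section 5 shows that the convergence theorems of MVR fail as stated for non-diagonal stepsizes, and that the gap to det-CGD is unbounded.

### Preliminaries

**Notations and Symbols.** We write $|X|$ for the determinant, $\|X\|$ for the spectral norm, $\|X\|_\infty$ for the largest absolute row sum, and $\circ$ for the entrywise product. Also $\|x\|_X^2=x^\top Xx$. The diagonal part of $X$ is $\operatorname{diag}(X)$, and $\operatorname{Diag}(z)$ is the diagonal matrix with entries $z_i$. We set
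$$\Lambda=\operatorname{diag}(L),\qquad C=\Lambda^{-1/2}L\Lambda^{-1/2},$$
and call $C$ the *correlation matrix* of $L$.

**Fractional Gradient Descent.** We use the normalised Caputo gradient without the higher-order term. This is the case $\delta=0$ of MVR, which they use in their experiments.

**Definition 1.** *The fractional gradient of order $\beta\in(0,1)$ with terminal $b\in\mathbb R^d$ has coordinates*
$$\big(\partial_b^\beta f(x)\big)_i=(1-\beta)\int_0^1s^{-\beta}\,\nabla_if\big(x+s(b_i-x_i)e_i\big)\,ds.\tag{4}$$

The terminal condition in Theorem 2 of MVR is $|x_i-b_i|=\mu|\nabla_if(x)|$, and we take $\mu\ge0$. This fixes the distance to each terminal but leaves its side open:
$$b_t=x_t+\mu S_t\nabla f(x_t),\qquad S_t\text{ diagonal with entries }\pm1.\tag{5}$$

A *side rule* chooses $S_t$ before the sketch of step $t$ is drawn. It may be adaptive and random. A rule is *constant* if $S_t$ is a fixed matrix $S$. The constant rules $S=\pm I$ are the *gradient-guided* terminals of Aggarwal (2024).

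Put $\tau=\mu(1-\beta)/(2-\beta)$ and $\rho_i=\tau L_{ii}$. By (2), $\nabla_if$ is $L_{ii}$-Lipschitz along $e_i$. Integrating in (4) gives
$$\partial_{b_t}^\beta f(x_t)=(I+\Delta_t)\nabla f(x_t),\qquad\Delta_t\text{ diagonal},\quad|(\Delta_t)_{ii}|\le\rho_i.\tag{6}$$
For $f(x)=\frac12x^\top Hx$ with $0\preceq H\preceq L$, the error is exactly
$$\Delta_t=\tau S_t\operatorname{diag}(H).\tag{7}$$

**Assumption 3.** *We have $\max_i\rho_i\le1/4$.*

This assumption is in force throughout. It covers every non-negative $\mu$ admitted by MVR, whose condition reads $\tau\lambda_{\max}(L)<0.236$.

## 2 Compressed Fractional Gradient Descent with Matrix Stepsize

We study the iteration
$$x_{t+1}=x_t-G_t\,\partial_{b_t}^\beta f(x_t).\tag{8}$$

**Definition 2.** *A design is an i.i.d. sequence of random matrices $G_t$ with finite second moments and symmetric mean $D=\mathbb EG_t\succ0$. Its message size is $k=\mathbb E\operatorname{rank}G_t$.*

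The algorithms CFGD-1 and CFGD-2 are the designs $G_t=DA_t$ and $G_t=B_tD$, where $A_t$ and $B_t$ are positive semi-definite sketches with mean $I$. With shared randomness, a sketch of rank $k$ transmits $k$ real numbers. We impose no stepsize condition.

**Definition 3.** *Fix a design and a family of side rules. Let $\Gamma\in[0,\infty]$ be the smallest constant such that*
$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2_{D/|D|^{1/d}}\le\Gamma\,\frac{f(x_0)-f^*}{T}\tag{9}$$
*for all $f$ satisfying Assumptions 1 and 2, all $x_0$, all $T\ge1$ and all rules in the family. The cost of the design against the family is $k\Gamma$.*

The cost is the coefficient of $(f(x_0)-f^*)/\epsilon^2$ in the communication complexity. It is the quantity that Table 1 of MVR aims to bound, up to a constant.

## 3 Complexity Analysis of CFGD

Our first theorem applies to any guarantee that, like those of MVR, assumes only the distance to the terminals.

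**Theorem 1.** *Let $\eta\in(0,1]$ and $\nu=\max_i\#\{j:|C_{ij}|>1-\eta\}$, and suppose $3\nu\le d$. Against the family of constant side rules, every design satisfies*
$$k\Gamma\ \ge\ 10^{-5}\,\eta\,d^{-3\nu/d}\cdot d\,\Phi .$$

The prefactor is free of $\tau$ and of the condition number in each of the following cases.

- If each row of $C$ has at most $d/(3\ln d)$ entries above $0.9$ in magnitude, it is at least $10^{-6}/e$.
- In the layer-wise case, where $L$ is block-diagonal with blocks of size at most $d/(3\ln d)$, it is at least $10^{-5}/e$. The blocks are arbitrary.

Moreover, for every $L$ with $d\ge3$ we may take $\eta=1-\max_{i\ne j}|C_{ij}|$. Then $\nu=1$ and the prefactor is at least $10^{-5}\eta/3$.

The next two theorems let the algorithm choose the sides.

**Theorem 2.** *For every $\chi\ge1$ there are $c,d_0>0$ with the following property. Suppose $d\ge d_0$, the diagonal of $L$ is constant, $\|C\|\le\chi$ and $\|(C\circ C)^{-1}\|_\infty\le\chi$. Then every design has cost at least $c\,d\,\Phi$ against the single rule $S=I$, and also against the single rule $S=-I$.*

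Section 5 verifies these conditions for random data. The proofs of Theorems 1 and 2 use (9) only for strongly convex quadratics and arbitrarily large $T$. The next proof uses a non-convex function on which both sides give the same fractional gradient.

**Theorem 3.** *For every $\chi\ge1$ and $\eta\in(0,1]$ there are $c,d_0>0$ with the following property. Suppose $d\ge d_0$, $\|C\|\le\chi$ and $|C_{ij}|\le1-\eta$ for $i\ne j$. Then every uncompressed design $G_t=D$ has cost at least $c\,d\,\Phi$ against every single side rule, including adaptive and random ones.*

### Optimal Matrix Stepsize for CFGD-1 and CFGD-2

Define
$$D_0=(L+2\tau^2\Lambda^3)^{-1}+\Lambda^{-1},\qquad D_\star=\frac{D_0}{\operatorname{tr}(D_0L)}=\sum_{j=1}^d\delta_ju_ju_j^\top,\tag{10}$$
where the last expression is an eigendecomposition. The numbers $r_j=\delta_ju_j^\top Lu_j$ are positive and sum to one. Let the sketch $A_\star$ equal $u_ju_j^\top/r_j$ with probability $r_j$. It is positive semi-definite and unbiased. It commutes with $D_\star$, so CFGD-1 and CFGD-2 coincide.

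**Theorem 4.** *Let $L\succ0$ be arbitrary. Against the family of all side rules, the design $D_\star A_\star$ has $k=1$ and cost at most $19\,d\,\Phi$. The uncompressed design $D_0/(1+\|C\|)$ has cost at most $19\|C\|\,d\,\Phi$. Both bounds also hold with the average over $t$ in place of the minimum in (9).*

Hence Theorems 2 and 3 are tight up to their constants. Theorem 1 is tight up to an absolute constant in the two cases listed above.

## 4 Distributed Setting

Let $f=\frac1n\sum_{j=1}^nf_j$. In the distributed algorithms DCFGD-1 and DCFGD-2, each client sketches its fractional gradient independently and the server averages the results. Here we define the cost using the expected sum of the ranks of the clients' sketches. The obstruction is present even without heterogeneity.

**Corollary 1.** *Suppose all clients hold the same function and use the same matrices $S_t$. For every $n$, the lower bounds of Theorems 1 and 2 hold for DCFGD-1 and DCFGD-2 under the respective hypotheses. In this setting a cost of at most $38\,d\,\Phi$ is attainable.*

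## 5 Examples

### Divergence in Two Dimensions

Let $0<\tau\le1/25$ and $S=\sigma I$ with $\sigma=\pm1$. Put $\varepsilon=\tau/2$ and
$$L=\begin{pmatrix}1&2\\2&4+\varepsilon^2\end{pmatrix},\qquad u=\begin{pmatrix}1\\2-\sigma\varepsilon\end{pmatrix},\qquad f(x)=\tfrac14\langle u,x\rangle^2 .$$
We have $p^\top L^{-1}p'=p_1p_1'+(p_2-2p_1)(p_2'-2p_1')/\varepsilon^2$. Thus $u^\top L^{-1}u=2$, and $f$ satisfies Assumption 2. With $D=L^{-1}$ and no compression, (7) gives
$$\langle u,x_{t+1}\rangle=-\frac{\sigma\tau}4\,u^\top L^{-1}(u\circ u\circ u)\,\langle u,x_t\rangle=\Big(\frac{(2-\sigma\varepsilon)^3}2-1-\frac{\sigma\tau}4\Big)\langle u,x_t\rangle .$$
The factor exceeds $2$, so a non-zero gradient more than doubles at every step.

Yet $DLD=D$ and $\tau\lambda_{\max}(L)<0.236$. Theorems 1 and 2 in the main text of MVR therefore fail as stated. Their proofs insert a coordinate-wise error bound into the $D$-inner product, a step that is valid for diagonal $D$ but not in general.

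### The Smoothness Matrix of Logistic Regression

The experiments of MVR use the matrix $L=\frac1{4N}\sum_{s=1}^Na_sa_s^\top+2\lambda I$.

**Corollary 2.** *Fix $\kappa>1$. Let $d/\kappa\le N<d$, and let the $a_s$ be independent and uniform on $\{\pm1\}^d$. With probability $1-O_\kappa(1/d)$, the following holds for all $\lambda>0$ and all $\tau$ satisfying Assumption 3. The optimal cost with either gradient-guided rule is $\Theta_\kappa(d\Phi)$, and*
$$\frac{\Phi}{|L|^{1/d}}\ge\Big(1+\frac{\tau^2}{128\lambda}\Big)^{1-N/d}.$$

Since det-CGD attains cost $2d|L|^{1/d}$, the best version of CFGD is worse by an unbounded factor as $\lambda\to0$ with $\tau>0$ fixed. This concerns the worst function with smoothness matrix $L$, not the logistic loss itself.

## 6 Conclusion

Under the stated conditions, the optimal communication complexity of CFGD is governed by $L+\tau^2\operatorname{diag}(L)^3$. Curvature below this ridge cannot be exploited by any sketch or fixed matrix stepsize, while (10) exploits the curvature above it. In particular, fractional memory cannot improve the worst-case cost of det-CGD by more than a constant in these regimes.

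### Future Work

The optimal cost remains open when compression is combined with adaptive or random sides. It is also open when most coordinates belong to one almost perfectly correlated cluster.

### Limitations

Our bounds concern iteration (8) and criterion (9), and are not oracle lower bounds. They do not cover momentum, adaptive stepsizes or terminals placed at past iterates. The constants are not optimised, and the thresholds $d_0$ are large. The bounds are worst-case statements and do not contradict the experiments of MVR.

---

# Supplementary Material

## A Single Node Case

Fix a design and put $M=D^{-1}$. In proving the lower bounds we may assume $\Gamma<\infty$.

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $DL$, and let $\bar\lambda=\operatorname{tr}(DL)/d$. Simultaneous diagonalisation gives vectors $p_j$ and $w_j=Dp_j$ with
$$M=\sum_jp_jp_j^\top,\qquad L=\sum_j\lambda_jp_jp_j^\top,\qquad w_i^\top p_j=\mathbf 1_{i=j}.$$
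On $\operatorname{span}(w_1,\dots,w_m)$ we have $\|w\|_M^2\le\|w\|_L^2/\lambda_m$.

For $v\ne0$, define
$$q_i(v)=v_i(Mv)_i,\qquad y(v)=\Lambda^{-1/2}Lv,\qquad\pi_i(v)=\frac{y_i(v)^2}{\|v\|_L^2},\qquad L_v=L-\frac{Lvv^\top L}{\|v\|_L^2}.$$
Then $\sum_iq_i(v)=\|v\|_M^2$. The number $\pi_i(v)\in[0,1]$ is the squared cosine between $e_i$ and $v$ in the $L$-inner product. The matrix $L_v$ satisfies $0\preceq L_v\preceq L$, has kernel $\mathbb Rv$, and has diagonal entries $L_{ii}(1-\pi_i(v))$.

Let $s_i\in\{\pm1\}$ be the sign of $q_i(v)$, chosen arbitrarily at zero. If $h_i\ge0$ and $0<c_0\pm h_i\le5/4$, then
$$\sum_i\frac{q_i(v)}{c_0+s_ih_i}\ge0\quad\Longrightarrow\quad\sum_ih_i|q_i(v)|\le\frac54\|v\|_M^2.\tag{11}$$
This follows by summing the identity $\frac{c_0q_i}{c_0+s_ih_i}=q_i-\frac{h_i|q_i|}{c_0+s_ih_i}$.

### Necessary Conditions for Convergence

**Lemma 1.** *Against any side rule, $\Gamma|D|^{1/d}\ge\max\{1/e,\,2\lambda_1\}$.*

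*Proof.* For the second bound, apply (9) with $T=1$, $f(x)=\frac12x^\top Lx$ and $x_0=w_1$.

For the first, fix $x_0\ne0$, put $\varepsilon=1/(2T)$ and take $f(x)=\frac\varepsilon2x^\top Mx$. This satisfies Assumption 2 for large $T$. By (7),
$$x_{t+1}=x_t-\varepsilon G_t(I+\Delta_t)Mx_t,\qquad\|\Delta_t\|=O(\varepsilon),$$
where constants may depend on the design. Thus $\mathbb E\|x_{t+1}\|\le(1+O(\varepsilon))\mathbb E\|x_t\|$, and $\mathbb E\|x_t\|=O(1)$ for $t\le T$. It follows that $\mathbb Ex_{t+1}=(1-\varepsilon)\mathbb Ex_t+O(\varepsilon^2)$, and so $\mathbb Ex_t=(1-\varepsilon)^tx_0+O(\varepsilon)$.

By Jensen's inequality, uniformly in $t<T$,
$$\mathbb E\|\nabla f(x_t)\|_D^2\ge\varepsilon^2\|\mathbb Ex_t\|_M^2\ge(1/e-o(1))\,\varepsilon^2\|x_0\|_M^2 .$$
Since $(f(x_0)-f^*)/T=\varepsilon^2\|x_0\|_M^2$, the claim follows as $T\to\infty$. □

**Lemma 2.** *If $\Gamma<\infty$ against the constant rule $\sigma I$, then $\operatorname{tr}\big(D(I+\sigma\tau\Lambda)L\big)\le2k$.*

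*Proof.* On $f(x)=\frac12x^\top Lx$ the iteration is $x_{t+1}=(I-Y_t)x_t$, with $Y_t=G_t(I+\sigma\tau\Lambda)L$. Define $\mathcal T(Q)=\mathbb E(I-Y_0)^\top Q(I-Y_0)$. Then $\mathbb E\,x_t^\top Qx_t=x_0^\top\mathcal T^t(Q)x_0$.

A linear map that preserves a proper cone has its spectral radius as an eigenvalue, with an eigenvector in the cone (Berman and Plemmons 1994, Chapter 1). Hence $\mathcal T(Q_0)=rQ_0$ for some non-zero $Q_0\succeq0$, where $r$ is the spectral radius of $\mathcal T$.

If $r\ge1$, choose $x_0$ with $x_0^\top Q_0x_0>0$. Then $\inf_t\mathbb E\|x_t\|^2>0$, which contradicts (9). So $r<1$, and $Q=\sum_{t\ge0}\mathcal T^t(I)\succ0$ satisfies $\mathcal T(Q)\preceq Q$.

Put $Z=Q^{1/2}Y_0Q^{-1/2}$. Then $\mathbb E(I-Z)^\top(I-Z)\preceq I$, and taking traces gives $\mathbb E\|Z\|_F^2\le2\,\mathbb E\operatorname{tr}Z$. Since $|\operatorname{tr}Z|\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$, Cauchy–Schwarz yields
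$$(\mathbb E\operatorname{tr}Z)^2\le k\,\mathbb E\|Z\|_F^2\le2k\,\mathbb E\operatorname{tr}Z .$$
Finally, $\mathbb E\operatorname{tr}Z=\operatorname{tr}(D(I+\sigma\tau\Lambda)L)$. □

**Lemma 3.** *Suppose $\Gamma<\infty$ against a constant rule $S$. If $0\preceq H\preceq L$ and $\ker H=\mathbb Rv$ with $v\ne0$, then*
$$\sum_i\frac{q_i(v)}{1+\tau S_{ii}H_{ii}}\ge0 .$$

*Proof.* Let $N(H)=(I+\tau S\operatorname{diag}H)^{-1}M$. The sum equals $v^\top N(H)v$. Suppose it is negative.

The adjugate of $H$ is a positive multiple of $vv^\top$. Hence $s\mapsto|H+sN(H)|$ vanishes at $0$ with negative derivative, and is negative at some $s_0>0$.

Let $H'=(1-\varepsilon)H+\varepsilon L$, so that $0\prec H'\preceq L$. For small $\varepsilon>0$, continuity gives $|H'+s_0N(H')|<0$, while $|H'|>0$. So there are $s\in(0,s_0)$ and $x_0\ne0$ with $N(H')^{-1}H'x_0=-sx_0$.

On $f(x)=\frac12x^\top H'x$, equation (7) gives $\mathbb Ex_{t+1}=(I-N(H')^{-1}H')\mathbb Ex_t$. Thus $\mathbb Ex_t=(1+s)^tx_0$, which contradicts (9) by Jensen's inequality. □

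### From Coordinate Inequalities to Determinants

**Lemma 4.** *Let $W\succ0$, and suppose $\sum_i|\langle a_i,v\rangle\langle b_i,v\rangle|\le\|v\|_W^2$ for all $v$. Then for all $v$,*
$$\sum_i\|a_i\|_{W^{-1}}^2\langle b_i,v\rangle^2\le6\|v\|_W^2 .$$

*Proof.* After a change of variables, $W=I$. Put $N_i=a_ib_i^\top+b_ia_i^\top$. The hypothesis gives $\|\sum_it_iN_i\|\le2$ whenever all $|t_i|\le1$. Squaring and averaging over independent signs $t_i$ gives $\sum_iN_i^2\preceq4I$.

Also $\|N_i\|=|\langle a_i,b_i\rangle|+\|a_i\|\|b_i\|\le2$, so $|\langle a_i,b_i\rangle|\le1$. From the identity
$$N_i^2=\|a_i\|^2b_ib_i^\top+\|b_i\|^2a_ia_i^\top+\langle a_i,b_i\rangle N_i$$
we obtain $\sum_i\|a_i\|^2b_ib_i^\top\preceq\sum_iN_i^2-\sum_i\langle a_i,b_i\rangle N_i\preceq6I$. □

**Lemma 5.** *Suppose that for some $a>0$ and $m\le d$, and all $v$,*
$$\sum_i\rho_i|q_i(v)|\le a\big(\|v\|_M^2+\|v\|_L^2/\lambda_m\big).\tag{12}$$
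*For $\zeta\in(0,1)$, define*
$$J=\Big\{i:\sum_{j<m}\lambda_j(p_j)_i^2>(1-\zeta)L_{ii}\Big\},\qquad\alpha=\frac{m-1+2\,\#J}{d}.$$
*If $\alpha\le1$, then $|D|^{1/d}\Phi\le(1+24a^2)\,\zeta^{-1}d^\alpha\bar\lambda$.*

*Proof.* Let $\psi_j=\max\{1,\lambda_j/\lambda_m\}$, $\tilde M=\sum_j\psi_jp_jp_j^\top$ and $\tilde D=\tilde M^{-1}$. The right side of (12) is at most $2a\|v\|_{\tilde M}^2$. Apply Lemma 4 with $a_i=\rho_ie_i$, $b_i=Me_i$ and $W=2a\tilde M$. At $v=w_j$ it gives
$$\sum_i\rho_i^2\tilde D_{ii}(p_j)_i^2\le24a^2\psi_j .$$

Set $\ell_i=\sum_j\lambda_j\psi_j^{-2}(p_j)_i^2$ and $X=\operatorname{Diag}(\rho_i^2\ell_i)$. Multiplying the last display by $\lambda_j/\psi_j^2$ and summing over $j$ gives $\operatorname{tr}(\tilde DX)\le24a^2\sum_j\lambda_j/\psi_j$. Moreover,
$$\operatorname{tr}(\tilde DL)=\sum_j\lambda_j/\psi_j=\sum_j\min\{\lambda_j,\lambda_m\}\le d\min\{\bar\lambda,\lambda_m\}.$$
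The AM–GM inequality for the eigenvalues of $\tilde D(L+X)$ now yields
$$|\tilde D|^{1/d}|L+X|^{1/d}\le(1+24a^2)\min\{\bar\lambda,\lambda_m\}.\tag{13}$$

We bound the two determinants from below. First, $|\tilde D|\ge\psi_1^{-(m-1)}|D|$.

Second, $\psi_1^{-2}\le\ell_i/L_{ii}\le1$ for every $i$, and $\ell_i/L_{ii}\ge\zeta$ for $i\notin J$. The polynomial $z\mapsto|L+\operatorname{Diag}(z)|$ is affine in each $z_i$, and its coefficients are principal minors of $L$, hence positive. Comparing monomials gives
$$|L+X|\ge\Phi^d\prod_i\frac{\ell_i}{L_{ii}}\ge\Phi^d\,\zeta^d\,\psi_1^{-2\#J}.$$

Substituting into (13), we get $|D|^{1/d}\Phi\le(1+24a^2)\zeta^{-1}\psi_1^\alpha\min\{\bar\lambda,\lambda_m\}$. The claim follows from $\psi_1\le d\bar\lambda/\lambda_m$ and $\min\{\bar\lambda,\lambda_m\}\le\bar\lambda^{1-\alpha}\lambda_m^\alpha$. □

### Proof of Theorem 1

Apply Lemma 3 with $H=L_v$ and $S_{ii}=s_i$. By (11), for every $v\ne0$,
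$$\sum_i\rho_i\big(1-\pi_i(v)\big)|q_i(v)|\le\tfrac54\|v\|_M^2.\tag{14}$$

We first remove the weights $1-\pi_i$. Let $\|v\|_L=1$. Choose $w\in\operatorname{span}(w_1,w_2)$ with $\|w\|_L=1$ and $w^\top Lv=0$. Put
$$v^{(j)}=v\cos(j\pi/4)+w\sin(j\pi/4),\qquad j=0,1,2,3.$$

For each $i$ there is an angle $\phi_i$ with $\pi_i(v^{(j)})\le\cos^2(j\pi/4-\phi_i)$ for all $j$. At most one of the four angles lies at distance less than $\pi/8$ from $\phi_i$ modulo $\pi$. For the others, $1-\pi_i(v^{(j)})\ge\sin^2(\pi/8)>1/7$.

Since $q_i$ is a quadratic form,
$$q_i(v)=q_i(v^{(0)})=q_i(v^{(1)})+q_i(v^{(3)})-q_i(v^{(2)}).$$
One of these two expressions avoids the exceptional angle. Therefore
$$|q_i(v)|\le7\sum_{j=0}^3\big(1-\pi_i(v^{(j)})\big)|q_i(v^{(j)})|.$$
Multiplying by $\rho_i$, summing and using (14) gives
$$\sum_i\rho_i|q_i(v)|\le\frac{35}4\sum_j\|v^{(j)}\|_M^2=\frac{35}2\big(\|v\|_M^2+\|w\|_M^2\big).$$
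As $\|w\|_M^2\le1/\lambda_2$, inequality (12) holds with $m=2$ and $a=18$.

Take $\zeta=\eta/2$ in Lemma 5 and put $z=\sqrt{\lambda_1}\Lambda^{-1/2}p_1$. Then $J=\{i:z_i^2>1-\eta/2\}$. Since $C-zz^\top\succeq0$, any $i,j\in J$ satisfy
$$|C_{ij}|\ge|z_iz_j|-\sqrt{(1-z_i^2)(1-z_j^2)}>1-\eta .$$
Hence $\#J\le\nu$ and $\alpha\le3\nu/d\le1$. Lemma 5 gives
$$|D|^{1/d}\Phi\le7777\cdot\frac2\eta\,d^{3\nu/d}\,\bar\lambda .$$

Averaging Lemma 2 over $\sigma=\pm1$ gives $d\bar\lambda\le2k$, and Lemma 1 gives $|D|^{-1/d}\le e\Gamma$. The theorem follows because $4e\cdot7777<10^5$. □

### Proof of Theorem 2

Call $v\ne0$ *$\xi$-flat* if $\pi_i(v)\le\xi^2$ for all $i$. When $\|C\|$ is bounded, it suffices to control flat vectors.

**Lemma 6.** *Let $\|C\|\le\chi$ and $\xi\in(0,1]$. Suppose $\sum_i\rho_i|q_i(v)|\le a_0\|v\|_M^2$ for all $\xi$-flat $v$. If $d\ge d_0(\chi,\xi)$, then $|D|^{1/d}\Phi\le c_1\bar\lambda$, where $c_1$ depends only on $a_0$ and $\xi$.*

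*Proof.* Put $\theta=4/\xi$ and $m=\lceil3\chi\theta^4\rceil$. Take $d\ge3$ so large that $5m\chi\ln d\le d$.

The vectors $z_j=y(w_j/\sqrt{\lambda_j})=\sqrt{\lambda_j}\Lambda^{-1/2}p_j$ satisfy $\sum_jz_jz_j^\top=C$. So the numbers $\omega_i=\sum_{j\le m}(z_j)_i^2$ obey $\omega_i\le1$ and $\sum_i\omega_i\le m\chi$.

For independent uniform signs $\varepsilon_j$, let $w=m^{-1/2}\sum_{j\le m}\varepsilon_jw_j/\sqrt{\lambda_j}$. Then $\|w\|_L=1$, $\|w\|_M^2\le1/\lambda_m$, and
$$\mathbb E\sum_iy_i(w)^4\le\frac3{m^2}\sum_i\omega_i^2\le\frac{3\chi}m\le\theta^{-4}.$$
Fix signs for which $\|y(w)\|_\infty\le1/\theta$. In particular, $w$ is $\xi$-flat.

Let $\|v\|_L=1$. Then $\|y(\theta w\pm v)\|_\infty\le2$ and $\|\theta w\pm v\|_L\ge\theta-1\ge2/\xi$. So the vectors $\theta w\pm v$ are also $\xi$-flat. The identity
$$2q_i(v)=q_i(\theta w+v)+q_i(\theta w-v)-2q_i(\theta w)$$
now gives $\sum_i\rho_i|q_i(v)|\le a_0(\|v\|_M^2+2\theta^2\|w\|_M^2)$. This is (12) with $a=2a_0\theta^2$.

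Apply Lemma 5 with $\zeta=1/2$. Here $\#J\le2m\chi$, so $\alpha\le5m\chi/d\le1$ and $d^\alpha\le e$. □

We now prove the theorem for the rule $\sigma I$. Write $L=\ell C$ and $\rho=\tau\ell$. Set $\xi=1/(6\chi^2)$ and $\gamma=1/(16\chi^2)$. The idea is to encode the signs $s_i$ in the diagonal of the Hessian.

Let $v$ be $\xi$-flat with $\|v\|_L=1$. Put $y=y(v)$ and $C_v=C-yy^\top=L_v/\ell$. Then $\|y\|_\infty\le\xi$ and $\|y\|^2\le\chi$. Each row of $C$ has squared norm $(C^2)_{ii}\le\chi$.

The entries of $C_v\circ C_v-C\circ C$ are $-2C_{ij}y_iy_j+y_i^2y_j^2$. By Cauchy–Schwarz,
$$\|C_v\circ C_v-C\circ C\|_\infty\le2\xi\chi+\xi^2\chi\le\frac1{2\chi}.$$
A Neumann series gives $\|(C_v\circ C_v)^{-1}\|_\infty\le2\chi$.

With $s=(s_i)_i$, define
$$z=(C_v\circ C_v)^{-1}\big(\sigma\gamma s+\tfrac12y\circ y\big),\qquad H=\ell\big(\tfrac12C_v+C_v\operatorname{Diag}(z)C_v\big).$$
Then $\|z\|_\infty\le2\chi(\gamma+\xi^2/2)\le1/(4\chi)$. Since $C_v^2\preceq\chi C_v$, we get $\frac14L_v\preceq H\preceq\frac34L_v$. Hence $0\preceq H\preceq L$ and $\ker H=\mathbb Rv$.

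The diagonal of $H$ is given by
$$H_{ii}/\ell=\tfrac12(1-y_i^2)+\big((C_v\circ C_v)z\big)_i=\tfrac12+\sigma\gamma s_i .$$
Thus $1+\sigma\tau H_{ii}=(1+\sigma\rho/2)+s_i\rho\gamma$. Lemma 3 and (11) give
$$\sum_i\rho|q_i(v)|\le20\chi^2\|v\|_M^2 .$$

Lemma 6 yields $|D|^{1/d}\Phi\le c_1\bar\lambda$. Lemma 2 gives $\frac34d\bar\lambda\le2k$, and Lemma 1 gives $|D|^{-1/d}\le e\Gamma$. Therefore $k\Gamma\ge3d\Phi/(8ec_1)$. □

### Proof of Theorem 3

Let $\xi^2=\eta/4$ and let $v$ be $\xi$-flat. Put $P=L_v^{1/2}$ and $u_i=Pe_i/\|Pe_i\|$. For $i\ne j$,
$$|\langle u_i,u_j\rangle|\le\frac{1-\eta+\xi^2}{1-\xi^2}\le1-\frac\eta2 .$$

*A function whose error ignores the side.* Let $\vartheta=1-\eta/8$. The $2d$ open convex cones $\{z:\pm\langle u_i,z\rangle>\vartheta\|z\|\}$ are pairwise disjoint. Indeed, the axes of two intersecting cones would have inner product above $2\vartheta^2-1\ge1-\eta/2$.

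For signs $\varsigma_i$ to be chosen, define
$$\phi_i(z)=\big(\langle u_i,z\rangle-\vartheta\|z\|\big)_+^2,\qquad\Psi(z)=\sum_i\varsigma_i\big(\phi_i(z)-\phi_i(-z)\big).$$
Each $\phi_i$ is continuously differentiable and vanishes, together with its gradient, outside its cone. Inside the cone, with $\hat z=z/\|z\|$, its Hessian is
$$2(u_i-\vartheta\hat z)(u_i-\vartheta\hat z)^\top-2\vartheta\big(\langle u_i,\hat z\rangle-\vartheta\big)(I-\hat z\hat z^\top),$$
which lies between $-2I$ and $8I$. By disjointness, $\nabla\Psi$ is $8$-Lipschitz. Moreover $\Psi(0)=0$, $\nabla\Psi(0)=0$, and
$$\Psi(tu_i)=\varsigma_i(\eta/8)^2\,t|t|\qquad(t\in\mathbb R).$$

Multiply $\Psi$ by a fixed smooth cutoff of $\|z\|/r$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Call the result $\Psi_r$. It is bounded. Since $|\Psi(z)|\le4\|z\|^2$ and $\|\nabla\Psi(z)\|\le8\|z\|$, the product rule shows that $\nabla\Psi_r$ is $c_2$-Lipschitz. Here $c_2\ge1$ is an absolute constant, independent of $r$ and $d$.

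*The trajectory.* Define
$$h_i=\frac{\eta^2\rho_i(1-\pi_i(v))}{64c_2},\qquad g_i=\frac{(Mv)_i}{1+s_ih_i},$$
and choose $\varsigma_i$ so that $\varsigma_i|g_i|=s_ig_i$. Note that $g\ne0$. Suppose that $\langle g,v\rangle<0$, and consider
$$f(x)=\langle g,x\rangle+\frac{(-\langle g,x\rangle-r)_+^2}{4\|g\|_{L^{-1}}^2}+\frac{\Psi_r(Px)}{2c_2}.$$
This function is bounded below. Its first two terms together satisfy (2) with a factor $1/2$ on the right. So does its last term, because $P^2\preceq L$. Hence $f$ satisfies Assumptions 1 and 2.

At $x=-tv$ with $t\ge0$, we have $Px=0$ and $\langle g,x\rangle\ge0$, so $\nabla f(x)=g$. Choose $r$ large, independently of $t$. Then for all $i$ and all $|z|\le\mu|g_i|$,
$$\nabla_if(x+ze_i)=g_i+\varsigma_i\frac{\eta^2L_{ii}(1-\pi_i(v))}{64c_2}\,|z| .$$

This expression is even in $z$. On either side, (4) therefore gives
$$(\partial_b^\beta f(x))_i=g_i+\varsigma_ih_i|g_i|=(1+s_ih_i)g_i=(Mv)_i .$$
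Starting from $x_0=0$, every side rule produces $x_t=-tv$ and $\nabla f(x_t)=g$ for all $t$. This contradicts (9).

*Conclusion.* We have shown that $\langle g,v\rangle=\sum_iq_i(v)/(1+s_ih_i)\ge0$. By (11) and $1-\pi_i(v)\ge3/4$, the hypothesis of Lemma 6 holds with $a_0=107c_2/\eta^2$. With Lemma 1,
$$|D|^{1/d}\Phi\le c_1\bar\lambda\le c_1\lambda_1\le\tfrac12c_1\Gamma|D|^{1/d}.$$
Since $k=d$, the theorem follows. □

### Proof of Theorem 4

Let $\Delta$ be diagonal with $|\Delta_{ii}|\le\rho_i$. If $\tau>0$, then $D_0\preceq(2\tau^2\Lambda^3)^{-1}+\Lambda^{-1}$, and so
$$\Delta D_0\Delta\preceq\big(\tfrac12+\tfrac1{16}\big)\Lambda^{-1}\preceq\tfrac9{16}D_0 .$$
The same bound is trivial if $\tau=0$.

Consider any design whose mean $D$ is a multiple of $D_0$ and which satisfies
$$\mathbb E[G_t^\top LG_t]\preceq D.\tag{15}$$
Write $g=\nabla f(x_t)$ and $\hat g=(I+\Delta_t)g$, as in (6). Taking the expectation over $G_t$ in the smoothness bound gives
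$$\mathbb Ef(x_{t+1})-f(x_t)\le-g^\top D\hat g+\tfrac12\|\hat g\|_D^2=-\tfrac12\|g\|_D^2+\tfrac12\|\Delta_tg\|_D^2\le-\tfrac7{32}\|g\|_D^2 .$$
Telescoping proves (9), with the average in place of the minimum, for $\Gamma=\frac{32}7|D|^{-1/d}$. We also have $|D_0|^{-1/d}\le2\Phi$, because $D_0\succeq\frac12(L+\tau^2\Lambda^3)^{-1}$.

For $G=D_\star A_\star$,
$$\mathbb E[G^\top LG]=\sum_j\frac{\delta_j^2\,u_j^\top Lu_j}{r_j}\,u_ju_j^\top=D_\star ,$$
so (15) holds. Since $\operatorname{tr}(D_0L)\le2d$, the cost is at most $\frac{32}7\cdot4d\Phi<19d\Phi$.

For $D=D_0/(1+\|C\|)$, the bound $\Lambda^{-1}\preceq\|C\|L^{-1}$ gives $D\preceq L^{-1}$, which is equivalent to (15). As $\|C\|\ge1$, the cost is at most $\frac{64}7(1+\|C\|)d\Phi\le19\|C\|d\Phi$. □

## B Distributed Case

### Proof of Corollary 1

All clients compute the same fractional gradient. The algorithm is therefore (8) with $G_t=\frac1n\sum_jDA_{tj}$ or $G_t=\frac1n\sum_jB_{tj}D$. Its rank is at most the sum of the clients' ranks, so the lower bounds transfer.

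For the upper bound, use the stepsize $D_\star/2$. Each client independently uses a copy of the sketch $nA_\star$ with probability $1/n$, and the zero sketch otherwise. The expected total rank is one, and
$$\mathbb E[G_t^\top LG_t]=\tfrac14\big(D_\star+(1-\tfrac1n)D_\star LD_\star\big)\preceq\tfrac12D_\star .$$
The last step holds because $\operatorname{tr}(D_\star L)=1$ implies $D_\star LD_\star\preceq D_\star$. Thus (15) holds, and the proof of Theorem 4 applies with the cost doubled. □

## C Random Data

### Proof of Corollary 2

Constants may depend on $\kappa$, and we may assume $d$ is large. Let $\Sigma=\frac1N\sum_sa_sa_s^\top$. The diagonal of $L$ is constant, equal to $\ell=\frac14+2\lambda$, and $C=(1-\varepsilon)\Sigma+\varepsilon I$ with $\varepsilon=2\lambda/\ell$.

An $N\times d$ matrix of independent signs has norm $O(\sqrt N+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Hence $\|C\|\le\|\Sigma\|=O(1)$ with the required probability.

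Let $F=\Sigma\circ\Sigma-I$. Write $F=Z+(\mathbf 1\mathbf 1^\top-I)/N$, where $Z_{ii}=0$ and, for $i\ne j$,
$$Z_{ij}=\Sigma_{ij}^2-\frac1N=\frac2{N^2}\sum_{s<t}a_{si}a_{ti}a_{sj}a_{tj}.$$

We estimate $\mathbb E\operatorname{tr}Z^4$ by summing over closed walks of length four. At most $2d^3$ contributing walks repeat a vertex, and each contributes $O(N^{-4})$ by the inequalities of Hölder and Khintchine. On a walk with four distinct vertices, a term has non-zero mean only if all four edges use the same pair $(s,t)$. Such a walk contributes $(2/N^2)^4\binom N2\le8N^{-6}$.

Thus $\mathbb E\operatorname{tr}Z^4=O(1/d)$. With probability $1-O(1/d)$ we have $\|Z\|\le1/4$, and then $F\succeq-\frac12I$.

For fixed $i$, the variables $N^2\Sigma_{ij}^4$ with $j\ne i$ are independent, with mean at most $3$ and bounded fourth moment. By Markov's inequality for the fourth central moment, their sum exceeds $4d$ with probability $O(d^{-2})$. So with probability $1-O(1/d)$, every row of $F$ has Euclidean norm at most $2\sqrt d/N$.

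Now $C\circ C=I+F'$, where $F'=(1-\varepsilon)^2F$. Using $(I+F')^{-1}=I-F'(I+F')^{-1}$ and $\|(I+F')^{-1}\|\le2$, we obtain
$$\|(C\circ C)^{-1}\|_\infty\le1+\sqrt d\cdot\frac{2\sqrt d}N\cdot2\le1+4\kappa .$$
None of these events depends on $\lambda$ or $\tau$. Theorems 2 and 4 therefore give the first claim.

Finally, $\Phi=|L+\tau^2\ell^3I|^{1/d}$. The matrix $L$ has the eigenvalue $2\lambda$ with multiplicity at least $d-N$, and $\ell^3\ge1/64$. This proves the stated bound on $\Phi/|L|^{1/d}$. □
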